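\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\textnormal{\textsc{Gap}}}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\title{The Limits of Shortening Rigorous Explanations for Decision Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Computing an abductive explanation (AXp) of a decision list (DL) is known to be NP-hard. This paper asks how many features can be dropped from an explanation efficiently if minimality is given up. Consider DLs over $m$ Boolean features in which no rule has more than $d$ literals satisfied by the instance, for a fixed $d\ge2$. We prove that it is NP-hard to distinguish predictions that need no feature from predictions whose every AXp has more than $(1-1/d-\varepsilon)m$ features. The constant is exact: with $+\varepsilon$ in place of $-\varepsilon$ the problem is in P. For rules with at most $k\ge4$ literals, this places the largest hard gap between $1-1/(k-2)$ and $1-1/(k-1)$. For rules of unbounded length the gap grows to $m-m^{\varepsilon}$. Finally, $1/d$ is also the fraction of dropped features at which the worst-case length of resolution proofs for the standard SAT encoding of DLs changes from polynomial to $2^{m^{\Omega(1)}}$.
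\end{abstract}

\section{Introduction}

A decision list (DL)~\cite{rivest} classifies an instance by the first rule that the instance satisfies. That rule alone need not account for the prediction, which motivates the computation of abductive explanations (AXps), i.e.\ subset-minimal sets of features that suffice for the prediction~\cite{shih,inm}. AXps of decision trees can be found in polynomial time~\cite{izza}. Ignatiev and Marques-Silva~\cite{ims} showed that this is impossible for DLs and for decision sets (DSs) unless $\mathrm{P}=\mathrm{NP}$. They therefore encode the DL into propositional logic and delete features one at a time, with one SAT call per feature.

Their hardness result concerns exact minimality. However, any sufficient set of features is a rigorous explanation, and a user might be content with one that omits most features. It is thus natural to ask how much of the work of the deletion algorithm can be done without a SAT oracle.

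Earlier work does not answer this question. Ordyniak et al.~\cite{oprs} chart the parameterized complexity of explaining DLs, and show that hardness persists for rules of bounded length. Smallest explanations are hard to approximate within polynomial factors for DNF formulas~\cite{umans} and, in a probabilistic setting, for circuits~\cite{waldchen} and decision trees~\cite{koz}. The closest result we know is due to Blanc et al.~\cite[Lemma~4.3]{blanc}: it is NP-hard to distinguish constant \emph{circuits} from circuits on which every input needs $\Omega(m)$ of the $m$ features. The usual translation of a circuit into short clauses destroys this gap, because the gates become features, and fixing the features of one falsified clause makes the formula unsatisfiable. The same obstacle confines the hardness of resilient $k$-SAT to fewer than $k$ fixed variables~\cite{kun}. Hardness that survives random deletions is studied in~\cite{brs}, whereas here features are fixed, and the choice is adversarial.

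This paper determines the largest hard gap in terms of the \emph{agreement} $d$, which is the maximum number of literals of one rule that the instance satisfies. All features are Boolean, and $d\ge2$, $k$ and $\varepsilon>0$ are constants.
\begin{enumerate}
\item It is NP-hard to tell whether the empty set is an AXp or every AXp has more than $(1-1/d-\varepsilon)m$ features, even if rules have at most $d+2$ literals (Proposition~\ref{prop:hard}). For $(1-1/d+\varepsilon)m$ the problem is in P (Proposition~\ref{prop:easy}).
\item If the deletion algorithm visits the features in random order, the first $1/d$ fraction of its run takes expected polynomial time without an oracle. In expectation it accounts for at least a $1/d$ fraction of the deletions. No efficient algorithm has a better ratio unless $\mathrm{NP}=\mathrm{ZPP}$ (Proposition~\ref{prop:random}).
\item For rules with at most $k\ge4$ literals, the largest hard gap lies between $1-1/(k-2)$ and $1-1/(k-1)$. For $k=3$ it lies between $1/10$ and $1/2$ (Corollary~\ref{cor:k}). For rules of unbounded length a gap of $m-m^\varepsilon$ features is hard, also for DSs (Proposition~\ref{prop:ds}).
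\item For constant DLs and the encoding of~\cite{ims}, resolution can always justify dropping some $(1/d-\varepsilon)m$ features by a proof of polynomial length. On some of these DLs it needs length $2^{m^{\Omega(1)}}$ for every choice of $(1/d+\varepsilon)m$ features (Proposition~\ref{prop:res}). This result is unconditional.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation and states the known results that are used. Section~\ref{sec:hard} contains the hardness proofs, and Section~\ref{sec:alg} the matching algorithms. Section~\ref{sec:sat} analyzes the SAT encoding, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Satisfiability and Resolution}

In a 3-CNF formula every clause has three literals on distinct variables. We use two standard properties of resolution. Substituting constants or literals for variables, and discarding satisfied and tautological clauses, does not increase the length of a shortest refutation. Also, a decision tree that finds a falsified clause under every assignment yields a tree-like refutation of no larger size.

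\begin{fact}[\cite{cs}]\label{fact:cs}
For infinitely many $\ell$ there is an unsatisfiable 3-CNF formula with $\ell$ clauses whose resolution refutations all have length $2^{\Omega(\ell)}$.
\end{fact}

\subsection{Decision Lists and Explanations}

\paragraph{Decision lists.}
Let $\F$ be a set of $m$ Boolean features. A DL is a sequence of $R$ rules, each consisting of a consistent conjunction of literals and a class in $\{\oplus,\ominus\}$. The last rule is the \emph{default} rule and has no literals. The first rule satisfied by a point \emph{fires} and gives the value of the classifier $\tau$.

After renaming literals and classes, we may assume that the instance to be explained is $\mathbf v=(0,\dots,0)$ and that $\tau(\mathbf v)=\oplus$. A point is identified with the set $Y\subseteq\F$ of its features of value 1. The antecedent of rule $i$ is written
\[
\bigwedge\nolimits_{j\in P_i}x_j\ \wedge\ \bigwedge\nolimits_{j\in N_i}\neg x_j .
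\]
The \emph{length} of the rule is $|P_i|+|N_i|$. The \emph{agreement} of the DL with $\mathbf v$ is $\max_i|N_i|$.

\paragraph{Explanations.}
A set $W\subseteq\F$ is \emph{free} if $\tau(Y)=\oplus$ for all $Y\subseteq W$. In other words, the features of $W$ can be dropped, and $\F\setminus W$ still suffices for the prediction. AXps are the complements of the maximal free sets. Contrastive explanations (CXps) are the minimal sets that are not free. The \emph{deletion algorithm} starts from $W=\emptyset$, visits each feature once, adds it to $W$ if $W$ stays free, and returns the AXp $\F\setminus W$.

\begin{example}\label{ex:dl}
The following DL has agreement 2.
\[
\begin{array}{llll}
\mathrm R_1: & \text{IF} & x_1\wedge\neg x_2\wedge\neg x_3\quad & \text{THEN }\oplus\\
\mathrm R_2: & \text{ELSE IF}\quad & x_2\wedge\neg x_4 & \text{THEN }\oplus\\
\mathrm R_3: & \text{ELSE IF} & x_1 & \text{THEN }\ominus\\
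\mathrm R_{\mathrm{def}}:\ & \text{ELSE} & & \text{THEN }\oplus
\end{array}
\]
Its CXps are $\{1,3\}$ and $\{1,2,4\}$. Its AXps are $\{1\}$, $\{2,3\}$ and $\{3,4\}$.\qed
\end{example}

\begin{definition}
For a constant $0<\alpha<1$, $\Gap(\alpha)$ is the problem of distinguishing the following two cases, given a DL and an instance:
\begin{enumerate}
\item[(a)] $\tau$ is constant, i.e.\ the empty set is the only AXp;
\item[(b)] every AXp has more than $(1-\alpha)m$ features, i.e.\ no set of at least $\alpha m$ features is free.
\end{enumerate}
\end{definition}

\subsection{Pseudorandom Objects}

The reductions are made deterministic by three known constructions. The first is the sixth power of the Margulis--Gabber--Galil graph, whose nontrivial normalized eigenvalues have absolute value below $1/2$.

\begin{fact}[\cite{gg,hlw}]\label{fact:exp}
There is a constant $\Delta$ such that, for every square $M$, one can construct in time polynomial in $M$ a $\Delta$-regular multigraph on $M$ vertices with the following property. For every set $A$ of at least $M/2$ vertices, at least $3M/4$ vertices have a neighbor in $A$.
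\end{fact}

\begin{fact}[\cite{katz}]\label{fact:katz}
Let $D\ge2$, let $\theta$ generate $\mathrm{GF}(q^D)$ over $\mathrm{GF}(q)$, and let $S=\{t-\theta: t\in\mathrm{GF}(q)\}$. Every nontrivial character $\chi$ of the multiplicative group $\Gamma$ of $\mathrm{GF}(q^D)$ satisfies $|\sum_{\sigma\in S}\chi(\sigma)|\le(D-1)\sqrt q$.
\end{fact}

As in~\cite{chung}, this makes $S$ the generating set of an expander. Put $\lambda=(D-1)/\sqrt q$. By Parseval's identity, every $f:\Gamma\to[0,1]$ satisfies
\begin{equation}\label{eq:mix}
\E_{a\in\Gamma}\bigl(\E_{\sigma\in S}f(a\sigma)-\E f\bigr)^2\le\lambda^2 .
\end{equation}

\begin{fact}[\cite{biw}]\label{fact:biw}
For every $\delta>0$ there are a constant $t$ and a polynomial-time function $\mathrm{Ext}:(\{0,1\}^n)^t\to\{0,1\}^n$ whose output is within statistical distance $2^{-\Omega(n)}$ of uniform whenever its arguments are independent and each has min-entropy at least $\delta n$.
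\end{fact}

\section{Hardness of Dropping Features}\label{sec:hard}

\begin{proposition}\label{prop:hard}
Let $d\ge2$ and $1/d<\alpha<1$. Then $\Gap(\alpha)$ is NP-hard for DLs with agreement at most $d$ and rules of length at most $d+2$.
\end{proposition}

The proof starts from a 3-CNF formula $\phi$ with clauses $C_1,\dots,C_\ell$. The DL must express $\phi$ within \emph{every} set of $\alpha m$ features. A rule of agreement $d$ can demand that, if one feature is changed, one of $d$ others is changed too. When an $\alpha$ fraction of the features is available and $\alpha d>1$, such demands can be passed along a long path, and the path can check one clause after another.

We first build a network in which such a path survives when most parts fail. We then place one copy of the network at each feature, so that any large set of features looks random to most copies. Throughout, $\beta$ is a constant with $1/d<\beta<\alpha$.

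\subsection{A Fault-Tolerant Network}

The first lemma is an instance of the second moment method for percolation on trees~\cite{lyons}.

\begin{lemma}\label{lem:tree}
There is a constant $\kappa=\kappa(d,\beta)>0$ with the following property. In the complete $d$-ary tree of depth $h$, let each non-leaf vertex be open independently with probability $\beta$. Let $A$ be a set of $d^{h-s}$ leaves, where $0\le s\le h$ is an integer. Then, with probability at least $\kappa\beta^s$, some leaf of $A$ has all its $h$ ancestors open.
\end{lemma}

\begin{proof}
Let $Z$ count these leaves, so that $\E Z=|A|\beta^h$. Suppose the root paths of two leaves coincide exactly down to depth $j$, with $j=h$ for equal leaves. Then both are counted with probability at most $\beta^{2h-j-1}$. Each leaf has at most $\min(|A|,d^{h-j})$ such partners in $A$. Hence
\[
\frac{\E Z^2}{(\E Z)^2}\le\sum_{j=0}^{h}\beta^{-j-1}\min(1,d^{s-j})
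\le\beta^{-s-1}\Bigl(\frac1{1-\beta}+\frac1{\beta d-1}\Bigr).
\]
The claim follows from $\Pr[Z>0]\ge(\E Z)^2/\E Z^2$.\qed
\end{proof}

\paragraph{Modules.}
For integers $1\le s\le h$, put $n=d^h$ and $\delta=d^{-s}$. A \emph{module} consists of the following \emph{sites}.
\begin{itemize}
\item The \emph{tree sites} are the non-leaf vertices of $n$ disjoint complete $d$-ary trees of depth $h$. The roots are called \emph{entries}. They are numbered $1,\dots,n$ and divided into $\Delta$ groups of nearly equal size. The leaves of each tree are also numbered $1,\dots,n$, but are not sites of the module.
\item Each entry $e$ has four \emph{side sites} $e^1,e^2,e^3,e^*$.
\end{itemize}
Suppose some sites are open. An entry \emph{reaches} a leaf of its tree if its side sites and all ancestors of that leaf are open. The module is \emph{good} if, for each group and each set $A\subseteq\{1,\dots,n\}$ of size $\delta n$, at least $\delta n$ entries of the group reach a leaf with number in $A$.

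\begin{lemma}\label{lem:module}
There are constants $s$ and $h$ such that a module is good with probability at least $15/16$ whenever its sites are open independently, each with probability at least $\beta$.
\end{lemma}

\begin{proof}
Opening more sites preserves goodness, so assume all probabilities equal $\beta$. Since $\beta d>1$, we can choose $s$ with
\[
\kappa\beta^{s+4}/(2\Delta)\ \ge\ 16\,\delta\ln(3/\delta).
\]
For large $h$, each group has at least $n/(2\Delta)$ entries. Fix a group and a set $A$. By Lemma~\ref{lem:tree}, its entries reach $A$ independently, each with probability at least $\kappa\beta^{s+4}$. The expected number $\mu$ of those that do satisfies $\mu\ge16\delta n\ln(3/\delta)\ge2\delta n$. By the Chernoff bound, fewer than $\delta n$ do so with probability at most $\exp(-\mu/8)\le(3/\delta)^{-2\delta n}$.

There are at most $(3/\delta)^{\delta n}$ sets $A$. The module therefore fails to be good with probability at most $\Delta(3/\delta)^{-\delta n}$, which tends to 0 as $h$ grows.\qed
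\end{proof}

Fix these $s$ and $h$. A module then has a constant number $r$ of sites, which we number $1,\dots,r$.

\paragraph{The network.}
The network has $\ell$ layers of $M$ modules each, where $M$ is a square chosen below. The modules of a layer are indexed by the vertices of the graph of Fact~\ref{fact:exp}. Consider a module with index $B$ in a layer $i<\ell$, and an entry in its $g$-th group. The leaves $1,\dots,n$ of the tree of this entry are identified with the entries $1,\dots,n$ of the module of layer $i+1$ indexed by the $g$-th neighbor of $B$. Thus every tree site outside the last layer has $d$ children that are sites.

A \emph{spine} consists of entries $e_1,\dots,e_\ell$ such that $e_i$ is in layer $i$ and $e_{i+1}$ is a leaf of the tree of $e_i$, together with the tree paths that join them and their side sites. The use of expanders to preserve long paths under failures is classical, see e.g.~\cite{ac}.

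\begin{lemma}\label{lem:spine}
If at least $3M/4$ modules of every layer are good, then some spine has all its sites open.
\end{lemma}

\begin{proof}
Call an entry of layer $i$ \emph{live} if it starts an open spine of the layers $i,\dots,\ell$. Call a module live if it has at least $\delta n$ live entries. We show by downward induction that every layer has at least $M/2$ live modules.

In layer $\ell$, every good module is live. If layer $i+1$ has $M/2$ live modules, then by Fact~\ref{fact:exp} at least $3M/4$ modules of layer $i$ have a group whose trees lead to a live module. At least $M/2$ of these are good. Taking for $A$ the numbers of $\delta n$ live entries shows that each of them is live.\qed
\end{proof}

\subsection{Placing the Network on the Features}

Let $D=3r+10$. Let $q$ be the smallest power of 4 such that, with $\lambda=(D-1)/\sqrt q$,
\begin{equation}\label{eq:q}
q\ge\max(\ell,r^2),\qquad r\lambda^2\le(\alpha-\beta)^2/16,\qquad 64\,\ell\lambda^2<\alpha .
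\end{equation}
Then $q=\Theta(\ell)$. The features are the elements of the group $\Gamma$ of Fact~\ref{fact:katz}, so $m=q^D-1=\Theta(\ell^D)$. Let $M=q^{r+1}$, which is a square.

\begin{lemma}\label{lem:place}
In time polynomial in $\ell$ one can compute an injective map $o$ from the sites of the network to $\Gamma$, with image $O$, such that:
\begin{enumerate}
\item[(i)] no product of two elements of $O$, equal or not, lies in $O\cup\{1\}$;
\item[(ii)] for every $W\subseteq\Gamma$ with $|W|\ge\alpha m$, there are $a\in W$ and a spine such that $a\,o(p)\in W$ for all sites $p$ of the spine.
\end{enumerate}
\end{lemma}

\begin{proof}
Index the modules of each layer by the pairs $(\sigma_0,\sigma)$, where $\sigma_0\in S$ and $\sigma=(\sigma_1,\dots,\sigma_r)\in S^r$. Site $u$ of module $(\sigma_0,\sigma)$ in layer $i$ is mapped to
\[
y_{i,\sigma}\,\sigma_0\,w_u\,\sigma_u .
\]
The group elements $w_u$ and $y_{i,\sigma}$ are found by exhaustive search, in three steps.
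\begin{enumerate}
\item Choose $w_1,\dots,w_r$ in turn so that the product sets $w_uSS$ are disjoint. Each choice has to avoid at most $rq^4<m$ elements. Let $T$ be the union of these sets, so that $|T|\le rq^2$.
\item Choose the $y_{i,\sigma}$ in turn so that the sets $y_{i,\sigma}T$ are disjoint. Each choice has to avoid at most $\ell q^r|T|^2\le q^{r+6}<m$ elements. The map is now injective, because its value determines $(i,\sigma)$, then $u$, and then $\sigma_0$.
\item Let $O'$ be the current image, so that $|O'|=\ell rM\le q^{r+3}$. Multiply all $y_{i,\sigma}$ by one element $z$ such that $z^2gg'\notin\{zg'',1\}$ for all $g,g',g''\in O'$. Squaring is a bijection in characteristic 2, so at most $|O'|^3+|O'|^2<m$ values of $z$ are excluded. This gives (i).
\end{enumerate}

To prove (ii), fix $W$. For $b\in\Gamma$ and $\sigma\in S^r$, consider a module in which site $u$ is open iff $bw_u\sigma_u\in W$. Let $f_\sigma(b)=0$ if this module is good, and $f_\sigma(b)=1$ otherwise.

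Call $b$ \emph{typical} if $|bw_uS\cap W|\ge\beta q$ for all $u$. Apply~\eqref{eq:mix} to the indicator of $W$. By Markov's inequality and~\eqref{eq:q}, the fraction of atypical $b$ is at most $r\lambda^2/(\alpha-\beta)^2\le1/16$. For typical $b$ and uniformly random $\sigma$, the $r$ sites are open independently, each with probability at least $\beta$. Lemma~\ref{lem:module} then gives $\E_\sigma f_\sigma(b)\le1/16$. Consequently,
\[
\bar f:=\E_\sigma\E_b f_\sigma(b)\le1/8 .
\]

Now let $a\in\Gamma$, and open the sites $p$ of the network with $a\,o(p)\in W$. The fraction of modules of layer $i$ that are not good is
\[
F_i(a)=\E_\sigma\,\E_{\sigma_0}f_\sigma(a\,y_{i,\sigma}\,\sigma_0).
\]
Applying~\eqref{eq:mix} to each $f_\sigma$ and using convexity, we get $\E_a(F_i(a)-\bar f)^2\le\lambda^2$. Hence $F_i(a)>1/4$ for at most a $64\lambda^2$ fraction of all $a$. Since $64\ell\lambda^2<\alpha$, some $a\in W$ has $F_i(a)\le1/4$ for every $i$. Lemma~\ref{lem:spine} provides the spine.\qed
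\end{proof}

\subsection{The Decision List}

Write $C_i=l_{i,1}\vee l_{i,2}\vee l_{i,3}$. If $e$ is an entry of layer $i$, we say that its side site $e^b$ \emph{carries} the literal $l_{i,b}$, for $b=1,2,3$. For each $a\in\Gamma$, write $[p]$ for the variable $x_{a\,o(p)}$ and create the following rules. We call $x_a$ their \emph{guard}.
\begin{enumerate}
\item For each tree site $p$ outside the last layer, with children $p_1,\dots,p_d$:
\[ \text{IF } x_a\wedge[p]\wedge\neg[p_1]\wedge\dots\wedge\neg[p_d]\text{ THEN }\oplus . \]
\item For each entry $e$, the two rules
\begin{gather*}
\text{IF } x_a\wedge[e]\wedge\neg[e^1]\wedge\neg[e^*]\text{ THEN }\oplus,\\
\text{IF } x_a\wedge[e^*]\wedge\neg[e^2]\wedge\neg[e^3]\text{ THEN }\oplus .
\end{gather*}
\item For each pair of sites $p,p'$ that carry complementary literals:
\[ \text{IF } x_a\wedge[p]\wedge[p']\text{ THEN }\oplus . \]
\item For each entry $e$ of layer 1:
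\[ \text{IF } x_a\wedge[e]\text{ THEN }\ominus . \]
\end{enumerate}
The list $L_\phi$ contains all rules of types 1--3, then all rules of type 4, and then a default rule predicting $\oplus$. Lemma~\ref{lem:place}(i) implies $1\notin O$, so the variables of each rule are distinct. The list is computable in polynomial time, has agreement $d$, and has rules of length at most $d+2$. The instance $\mathbf v$ fires the default rule.

\begin{lemma}\label{lem:sound}
If $\phi$ is unsatisfiable, then $L_\phi$ is constant.
\end{lemma}

\begin{proof}
Suppose a point is classified $\ominus$. It satisfies a rule of type 4 with some guard $x_a$, and no rule of types 1--3. Call a site $p$ \emph{on} if $x_{a\,o(p)}=1$. Some entry of layer 1 is on. By the rules of type 1, every layer has an entry that is on. By the rules of type 2, every clause of $\phi$ has a literal carried by a site that is on. By the rules of type 3, these literals are consistent. So $\phi$ is satisfiable.\qed
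\end{proof}

\begin{lemma}\label{lem:subst}
Let $|W|\ge\alpha m$. There are $a\in W$ and a substitution $\pi$ that maps each feature to a constant or to a literal over the variables of $\phi$, and maps all features outside $W$ to 0, such that:
\begin{enumerate}
\item[(i)] every rule with a guard other than $x_a$ has a positive literal mapped to 0;
\item[(ii)] one antecedent of type 4 becomes 1, and all others of that type become 0;
\item[(iii)] every antecedent of types 1--3 becomes 0, or a term with two complementary literals, or the negation of a clause of $\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $a$ and a spine with entries $e_1,\dots,e_\ell$ from Lemma~\ref{lem:place}(ii). Map $x_a$ to 1, and map $[p]$ to 1 for each tree site $p$ of the spine. Map $[e_i^b]$ to $l_{i,b}$ and $[e_i^*]$ to $\neg l_{i,1}$. Map all other features to 0.

The features not mapped to 0 lie in $W\cap(\{a\}\cup aO)$. So a guard other than $x_a$ is mapped to 0 unless it is $x_{ag}$ with $g\in O$. A rule with this guard has a positive literal $x_{agg'}$ with $g'\in O$, which is mapped to 0 by Lemma~\ref{lem:place}(i). This proves (i).

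Consider the rules with guard $x_a$. The spine has one entry in layer 1, which gives (ii). Each tree site of the spine outside the last layer has a child on the spine, so the antecedents of type 1 become 0. The two antecedents of type 2 for $e_i$ become $\neg l_{i,1}\wedge l_{i,1}$ and $\neg C_i$, and those for other entries become 0. An antecedent of type 3 becomes 0 or a complementary pair.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:hard}]
If $\phi$ is unsatisfiable, Lemma~\ref{lem:sound} gives case (a). Otherwise, let $|W|\ge\alpha m$, and evaluate the substitution of Lemma~\ref{lem:subst} at a model of $\phi$. The result is a point $Y\subseteq W$ that satisfies a rule of type 4 and no rule of types 1--3. Thus $\tau(Y)=\ominus$ and $W$ is not free, which gives case (b).\qed
\end{proof}

The rules above have at least four literals. A linear gap remains with three.

\begin{proposition}\label{prop:three}
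For $9/10<\alpha<1$, $\Gap(\alpha)$ is NP-hard for DLs with rules of length at most 3.
\end{proposition}

\begin{proof}
Construct $L_\phi$ for $d=2$, with $\alpha'=1-5(1-\alpha)>1/2$ in place of $\alpha$. For each feature $j$ and each type $c\in\{1,2\}$, add two \emph{helper} features $x_j^{c,1},x_j^{c,2}$, and put the $\oplus$ rule $x_j\wedge\neg x_j^{c,1}\wedge\neg x_j^{c,2}$ at the top of the list. Replace each rule $x_a\wedge x_j\wedge\neg x_{j_1}\wedge\neg x_{j_2}$ of type $c$ by the two $\oplus$ rules $x_a\wedge x_j^{c,b}\wedge\neg x_{j_b}$, for $b=1,2$. The new list has $5m$ features.

A point that satisfies a replaced rule also satisfies one of the new $\oplus$ rules. So the new list is constant if $\phi$ is unsatisfiable.

Let $\phi$ be satisfiable, and fix at most $(1-\alpha)5m$ features. The set $W$ of original features $j$ such that neither $j$ nor any of its helpers is fixed has size at least $\alpha'm$. Take $a$ and $Y\subseteq W$ as in the preceding proof. For each $j\in Y$ and each $c$, set exactly one helper $x_j^{c,b}$ to 1, as follows. At most one replaced rule of type $c$ has the form $x_a\wedge x_j\wedge\neg x_{j_1}\wedge\neg x_{j_2}$ with guard $x_a$. If there is one, then $Y$ falsifies it, and we choose $b$ with $j_b\in Y$. Otherwise $b$ is arbitrary.

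The resulting point falsifies the rules at the top and the new rules with guard $x_a$. By Lemma~\ref{lem:subst}(i), it also falsifies the new rules with other guards. It is therefore classified $\ominus$, and it changes no fixed feature.\qed
\end{proof}

\subsection{Long Rules and Decision Sets}

As in~\cite[Proposition~4]{ims}, consider DSs in which all rules predict $\oplus$, except for a default rule that predicts $\ominus$. Such a DS is also a DL. The features of any satisfied rule suffice for the prediction $\oplus$, so these DSs admit no large gap if their rules are short. With long rules the situation is very different.

\begin{proposition}\label{prop:ds}
For every $0<\varepsilon<1$, it is NP-hard to distinguish DSs that are constant from DSs for which every AXp of a given instance has more than $m-m^\varepsilon$ features. The same holds for DLs.
\end{proposition}

\begin{proof}
Let $\phi$ be a CNF formula over $\nu$ variables, with $\nu$ a power of 2. Take $t$ and $\mathrm{Ext}$ from Fact~\ref{fact:biw} for $\delta=\varepsilon/2$. Choose $m=2^n$, polynomial in $\nu$, so that $m^{\varepsilon/2}\ge\max(8\nu^2,4t+2)$ and the error of $\mathrm{Ext}$ is below $1/4$. Identify the features with $\mathrm{GF}(2^n)$ and order them arbitrarily.

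For a tuple $a_1<\dots<a_{2t}$, let $b=\mathrm{Ext}(a_1,\dots,a_t)$ and $b'=\mathrm{Ext}(a_{t+1},\dots,a_{2t})$. Label each feature $j>a_{2t}$ with one of the $2\nu$ literals, according to the first $\log_2(2\nu)$ bits of $bj+b'$. Let $G$ be the term stating that $a_1,\dots,a_{2t}$ are the first $2t$ features of value 1. The $\oplus$ rules have the following antecedents:
\begin{enumerate}
\item for each point with fewer than $2t$ ones, the term describing that point;
\item for each tuple and all $j,j'$ with complementary labels, $G\wedge x_j\wedge x_{j'}$;
\item for each tuple and each clause $C$ of $\phi$, the conjunction of $G$ and all $\neg x_j$ such that the label of $j$ occurs in $C$.
\end{enumerate}
There are polynomially many rules, and $\tau(\mathbf v)=\oplus$. A point is classified $\ominus$ iff it has at least $2t$ ones and, in the labeling given by the first $2t$ of them, the labels of the others are consistent and meet every clause. So the DS is constant if $\phi$ is unsatisfiable.

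Let $\phi$ be satisfiable and let $|W|\ge m^\varepsilon$. Split $W$ into consecutive parts $W_1,\dots,W_{2t+1}$ of size at least $m^{\varepsilon/2}$ each. For uniform $(b,b')$, the labels are uniform and pairwise independent. By Chebyshev's inequality, the probability that some literal labels no feature of $W_{2t+1}$ is then at most $4\nu^2/m^{\varepsilon/2}\le1/2$. If the $a_i$ are drawn independently and uniformly from the parts $W_i$, then $(b,b')$ is at distance less than $1/2$ from uniform. Hence some such tuple makes every literal appear in $W_{2t+1}$. Add to this tuple one feature of $W_{2t+1}$ for each true literal of a model of $\phi$. This is a subset of $W$ classified $\ominus$.\qed
\end{proof}

\section{Dropping Features without SAT}\label{sec:alg}

This section shows that the constant of Proposition~\ref{prop:hard} cannot be improved. The algorithms branch on the ways of repairing a violated constraint. This is familiar from local search for SAT~\cite{dantsin} and from parameterized algorithms for small CXps~\cite{oprs}. Here there is no bound on the size of a CXp, and the search is instead confined to a random set of features.

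\paragraph{The search forest.}
For each rule $i$ predicting $\ominus$, form a tree whose nodes are labeled by points. The root is $P_i$. A node $Y$ with $\tau(Y)=\ominus$ has no children. Otherwise, if rule $j$ fires on $Y$, the children of $Y$ are the points $Y\cup\{f\}$ for $f\in N_j$. A node is \emph{inside} $W$ if its point is a subset of $W$. The nodes inside $W$ can be listed from the roots downwards, in polynomial time per node.

\begin{example}
In Example~\ref{ex:dl} the only root is $\{1\}$, with children $\{1,2\}$ and $\{1,3\}$. The first has the child $\{1,2,4\}$. The two leaves are classified $\ominus$.\qed
\end{example}

\begin{lemma}\label{lem:forest}
A set $W$ is free iff no node inside $W$ is classified $\ominus$. Moreover, let the agreement be at most $d$, and let $U$ contain each feature independently with probability $p$. Then the expected number of nodes of depth $s$ inside $U$ is at most $R(dp)^s$.
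\end{lemma}

\begin{proof}
If $W$ is free, there is clearly no such node. Otherwise some $Z\subseteq W$ fires a rule $i$ predicting $\ominus$. Take a deepest node $Y\subseteq Z$ in the tree of rule $i$; the root is a candidate. Since $P_i\subseteq Y\subseteq Z$, the point $Y$ satisfies rule $i$. If $\tau(Y)=\oplus$, then $Y$ fires a rule $j<i$. The point $Z$ contains $P_j$ and falsifies rule $j$, so it contains some $f\in N_j$. Then $Y\cup\{f\}$ is a deeper node inside $Z$, a contradiction.

For the second claim, there are at most $Rd^s$ nodes of depth $s$, and each has at least $s$ features.\qed
\end{proof}

\begin{proposition}\label{prop:easy}
Let $d\ge2$ and $\alpha<1/d$. Given a DL of agreement at most $d$, one can find in deterministic polynomial time a set $U$ of at least $\alpha m$ features, together with all nodes inside $U$. Hence $\Gap(\alpha)$ is in P for these DLs.
\end{proposition}

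\begin{proof}
Fix a rational $p$ with $\alpha<p<1/d$. If $m<1/(p-\alpha)$, take $U=\F$. Otherwise let $s$ be minimal with $R(dp)^s\le1/m$. Then $s=O(\log(Rm))$, so all nodes of depth at most $s$ can be listed in polynomial time. Define
\[
\Psi(U)=|U|-m\cdot\#\{\text{nodes of depth $s$ inside }U\}.
\]
For $U$ as in Lemma~\ref{lem:forest}, we have $\E\Psi(U)\ge pm-1\ge\alpha m$. The method of conditional expectations finds a set $U$ with $\Psi(U)\ge\alpha m>0$. Then $|U|\ge\alpha m$, and all nodes inside $U$ have depth less than $s$. By Lemma~\ref{lem:forest} we can decide whether $U$ is free. It is free in case (a), and it is not in case (b).\qed
\end{proof}

\begin{corollary}\label{cor:k}
For DLs with rules of length at most $k\ge3$, $\Gap(\alpha)$ is in P if $\alpha<1/(k-1)$. It is NP-hard if $k\ge4$ and $\alpha>1/(k-2)$, or if $k=3$ and $\alpha>9/10$.
\end{corollary}

\begin{proof}
Hardness follows from Propositions~\ref{prop:hard} and~\ref{prop:three}. For the algorithm, fix to their values in $\mathbf v$ the at most $k$ features of the rule that fires on $\mathbf v$. That rule becomes the default. Every surviving earlier rule has a literal falsified by $\mathbf v$, so the new list has agreement at most $k-1$. It is constant in case (a), and its free sets are free in the original list. Apply Proposition~\ref{prop:easy} with $\alpha<\alpha'<1/(k-1)$. This suffices because $\alpha'(m-k)\ge\alpha m$ for large $m$, and bounded $m$ is handled by exhaustive search.\qed
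\end{proof}

The ratio $1/d$ can also be attained on lists that are not constant.

\begin{proposition}\label{prop:random}
Consider DLs of agreement at most $d$, with $d\ge2$. Let $X$ be the AXp returned by the deletion algorithm under a uniformly random order. There is an algorithm with expected polynomial running time that always returns a free set $W$, and for which
\[
\E|W|\ \ge\ \tfrac1d\,\bigl(m-\E|X|\bigr).
\]
No such algorithm exists for a constant larger than $1/d$, unless $\mathrm{NP}=\mathrm{ZPP}$.
\end{proposition}

\begin{proof}
Give the features independent uniform times in $[0,1]$, and let the deletion algorithm visit them in this order. Stop at time $1/d$ and return the current free set. The set $U$ of visited features contains each feature independently with probability $1/d$. By Lemma~\ref{lem:forest}, the expected number of nodes inside $U$ is at most $R(m+1)$. Every test concerns a subset of $U$, so it can be answered from these nodes.

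Fix a feature $f$ and the times of all other features. In the run that omits $f$, the free set only grows. Hence the times at which $f$ would be accepted form an initial interval of $[0,1]$, say of length $\vartheta$. The complete run drops $f$ with probability $\vartheta$, and the stopped run with probability $\min(\vartheta,1/d)\ge\vartheta/d$. Averaging and summing over $f$ gives the bound.

Suppose an algorithm achieved the constant $1/d+\varepsilon\le1$, and let $\alpha=1/d+\varepsilon/2$. On a constant list it returns at least $\alpha m$ features with probability at least $\varepsilon/2$. It still does so with probability at least $\varepsilon/4$ if it is stopped after $4/\varepsilon$ times the bound on its expected running time. In case (b) it never does. The reduction of Proposition~\ref{prop:hard} then gives $\mathrm{coNP}\subseteq\mathrm{RP}$, and so $\mathrm{NP}=\mathrm{ZPP}$.\qed
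\end{proof}

\section{Dropping Features with SAT}\label{sec:sat}

We now turn to the encoding of~\cite[Section~3.2]{ims}, with antecedents clausified in the usual way. Each non-default rule $i$ has a variable $t_i$, and clauses that make $t_i$ equivalent to its antecedent. Each non-default rule $i$ predicting $\oplus$ also contributes the clause $\neg t_i\vee\bigvee_{j<i}t_j$. A default rule predicting $\oplus$ contributes $\bigvee_jt_j$. Call this formula $\mathcal H$. A set $W$ is free iff
\[
\mathcal H_W=\mathcal H\wedge\bigwedge\nolimits_{j\notin W}\neg x_j
\]
is unsatisfiable. A resolution-based solver has to refute $\mathcal H_W$ in order to drop $W$.

\begin{proposition}\label{prop:res}
Let $d\ge2$.
\begin{enumerate}
\item If $\alpha<1/d$, every constant DL of agreement at most $d$ has a set $W$ of at least $\alpha m$ features such that $\mathcal H_W$ has a tree-like resolution refutation of length polynomial in $m$ and $R$.
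\item If $1/d<\alpha<1$, then for infinitely many $m$ there is a constant DL of agreement $d$, with polynomially many rules of length at most $d+2$, for which the following holds. For every set $W$ of at least $\alpha m$ features, every resolution refutation of $\mathcal H_W$ has length $2^{m^{\Omega(1)}}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first claim, let $W$ be the set $U$ of Proposition~\ref{prop:easy}. We describe a decision tree that finds a falsified clause. Query $t_1,t_2,\dots$ until some $t_i$ is true, and let $i$ be the default rule if none is. If rule $i$ predicts $\oplus$, its clause is falsified. Otherwise query the features of rule $i$. They must satisfy its antecedent, or a clause defining $t_i$ is falsified.

Now follow the tree of rule $i$ from its root. At a node $Y$, the features of $Y$ are known to be 1, and those of $N_i$ to be 0. If $Y\not\subseteq W$, a unit clause is falsified. Otherwise, as $Y$ satisfies rule $i$ and $\tau(Y)=\oplus$, it fires a rule $j<i$. Query the features of $N_j$ until one has value 1, and move to the corresponding child. If none has, a clause defining $t_j$ is falsified, since $t_j=0$. Each node inside $W$ costs at most $d$ queries, so the decision tree has polynomial size.

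For the second claim, take $L_\phi$ for a formula $\phi$ from Fact~\ref{fact:cs}. It is constant by Lemma~\ref{lem:sound}. Given $W$, take the substitution $\pi$ of Lemma~\ref{lem:subst}. Extend it by setting $t_i=1$ for the rule of type 4 whose antecedent becomes 1, and $t_j=0$ for all other rules. This satisfies the unit clauses, the clauses contributed by the $\oplus$ rules and the default, and the definition of $t_i$. By Lemma~\ref{lem:subst}(ii) and (iii), every clause defining another $t_j$ becomes true, a tautology, or a clause of $\phi$. A refutation of $\mathcal H_W$ thus yields a refutation of $\phi$ that is no longer. Its length is therefore $2^{\Omega(\ell)}=2^{\Omega(m^{1/D})}$.\qed
\end{proof}

The second claim covers every large set $W$. It therefore applies to any order of deletion, and to any other strategy for selecting the features to drop.

\section{Conclusions}\label{sec:conc}

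This paper measures how far the intractability of explaining DLs extends beyond exact minimality. For Boolean DLs of agreement $d$, a $1/d$ fraction of the deletions made by the random-order deletion algorithm can be obtained, in expectation, without a SAT oracle. Guaranteeing any larger fraction is NP-hard, even when every feature could be dropped. Resolution on the standard encoding has the same threshold.

These are worst-case statements. The reductions produce lists of very large polynomial size, so they do not conflict with the good practical performance reported in~\cite{ims}. When only the rule length $k$ is bounded, the exact constant remains open within the intervals of Corollary~\ref{cor:k}.

\end{document}
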